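# NETWORKS ON WHICH A WEIGHTED SUM OF EUCLIDEAN NORMS CAN HAVE A UNIQUE SMOOTH MINIMIZER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Euclidean multifacility location problem, $\min\sum_{uv\in E}w_{uv}\|x_u-x_v\|$, in dimension $d\ge2$. Call its network admissible if, for some positive weights and some positions of the existing facilities, the minimizer is unique and no norm vanishes at it. On every other network some norm vanishes at the minimizer for almost all data. We characterize the admissible networks and recognize them in polynomial time. In the plane, a network with at least one new facility is admissible exactly when it has at least three existing facilities and joining these pairwise gives a 3-connected, redundantly rigid graph. For $d\ge3$ the answer does not depend on $d$. It then suffices that every new facility have degree at least three and that every cycle be joined to the existing facilities by four disjoint paths. The general case reduces to planar tests and a matroid partition. As applications, we determine which sets of norms can vanish for a set of data of positive measure, and for which of them the Newton system of Qi and Zhou can be nonsingular at a strictly complementary solution.

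**Key words.** sum of norms, Euclidean facilities location, shortest networks, nondegeneracy, parallel redrawing, global rigidity

**AMS subject classifications.** 90B85, 90C25, 52C25, 05C40

## 1. Introduction.

A *network* $G$ is a finite simple graph with edge set $E$ whose vertices are divided into *terminals* $T$ (existing facilities) and *free vertices* $V$ (new facilities). We assume that each free vertex is joined to $T$ by a path. Let $d\ge2$. Given positions $a_t\in\mathbb R^d$, $t\in T$, and weights $w\in\mathbb R^E_{++}$, the Euclidean multifacility location (EMFL) problem is

$$\min\Big\{f(x)=\sum_{uv\in E}w_{uv}\|x_u-x_v\| \;:\; x_t=a_t \text{ for } t\in T\Big\}.\tag{1.1}$$

We call $(a,w)$ the *data*. A placement $x$ of the vertices is *proper* if $x_u\ne x_v$ for every edge $uv$, so that $f$ is smooth at $x$. We call $G$ *$d$-admissible* if, for some data in $\mathbb R^d$, problem (1.1) has exactly one solution and this solution is proper.

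Second-order methods for sums of norms go back to Calamai and Conn [2] and Overton [17]. Qi and Zhou [19] gave a smoothing Newton method for $m$ norms in $n\le m(d-1)$ variables. Their first sufficient condition for quadratic convergence on (1.1) is that the solution be proper [19, Theorem 5.2(ii)]. On which networks does this condition hold for more than a null set of data? We will see that they are the admissible ones, and that a count of variables does not identify them.

Coincidences of facilities have mostly been studied for given weights. Sufficient conditions for them are given in [14], and optimality conditions at them in [7, 18]. The degeneration of a two-facility network is analyzed in [21]. For Steiner trees, uniqueness under a given topology is classical [9], and nonsingularity of the Hessian is proved in [20]. Networks with cycles behave differently. Their minimizers may come in parallel families [12], and Nabutovsky and Parsch [16] observed that minimizing length over a prescribed graph tends to merge its vertices. We know of no earlier characterization of the graphs for which merging is unavoidable.

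Our tools come from rigidity theory. Uniqueness of a proper solution is a question about parallel redrawings, which Whiteley [22] settled for generic placements. That theory does not apply to minimizers, which are in equilibrium. For example, a free vertex of degree three is always coplanar with its neighbors. The closest result on placements in equilibrium is that of Connelly, Gortler, and Theran [5]: a generically globally rigid graph has an infinitesimally rigid realization with a positive semidefinite stress matrix of maximal rank. Such graphs are $(d+1)$-connected, so for $d\ge3$ they have no vertices of degree three.

In this paper we characterize the $d$-admissible networks for every $d\ge2$. The planar case, Theorem 4.1, is a positive-weight counterpart of [5] and follows quickly from the theory of global rigidity. The main results concern $d\ge3$. Theorem 4.4 shows that a network whose free vertices have degree at least three is admissible if no three vertices separate a cycle from $T$. Theorem 4.5 extends this to a necessary and sufficient condition.

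Section 2 reduces admissibility to a property of harmonic placements. Section 3 studies subnetworks attached at three vertices. The characterizations are proved in section 4 and applied in section 5. Examples and concluding remarks follow in sections 6 and 7.

We use the following notation. For $X\subseteq V$, $N(X)$ is the set of vertices outside $X$ with a neighbor in $X$. The function $|N(X)|$ is submodular. A *subgraph* is a set of edges together with their ends. A vertex of a subgraph $R$ is a *corner* of $R$ if it is a terminal or meets an edge outside $R$; otherwise it is *inner*. A vertex set $U$ is *linked* to $T$ if there are $|U|$ disjoint paths from $U$ to $T$, paths of length zero being allowed. To *suppress* a vertex of degree two is to replace its two edges by one. We write $p\wedge q$ for the exterior product, which vanishes exactly when $p$ and $q$ are linearly dependent.

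A graph is *redundantly rigid* if, at a planar placement with algebraically independent coordinates, it is infinitesimally rigid as a bar framework after the deletion of any one edge.

**THEOREM 1.1** (see [4, 10, 11, 13]). *Let $p$ be a planar placement, with algebraically independent coordinates, of a graph on $k\ge4$ vertices. The following are equivalent:*

(i) *every planar placement with the same edge lengths is congruent to $p$;*

(ii) *the graph is 3-connected and redundantly rigid;*

(iii) *for some real edge weights $\omega$, the weighted Laplacian $\Omega$ has rank $k-3$ and annihilates both coordinate vectors of $p$.*

## 2. Some preliminaries.

For *conductances* $c\in\mathbb R^E_{++}$, the energy $\sum c_{uv}\|x_u-x_v\|^2$ has a unique minimizer with $x|_T=a$. This *harmonic placement* is determined by

$$\sum_{v:\,uv\in E}c_{uv}(x_u-x_v)=0,\qquad u\in V.\tag{2.1}$$

It is a rational function of $(a,c)$. By the maximum principle, it puts each $X\subseteq V$ in the convex hull of $N(X)$. A proper placement solves (1.1) if and only if it is harmonic for $c_{uv}=w_{uv}/\|x_u-x_v\|$. In particular, every proper harmonic placement solves some instance of (1.1).

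Given $x$, a family of vectors $h_u\in\mathbb R^d$ is a *redrawing* of a subgraph if

$$(x_u-x_v)\wedge(h_u-h_v)=0\tag{2.2}$$

on all its edges. A *motion* is a redrawing of $G$ that vanishes on $T$. We call $x$ *rigid* if it is proper and has no nonzero motion.

Rigid placements form an open set. Rigidity is unaffected by injective affine maps, including maps into a higher dimension. Indeed, at a proper placement the component of a redrawing normal to the affine hull is equal at the two ends of each edge. We also note that a redrawing vanishes at $u$ if it vanishes at two neighbors that are not collinear with $u$.

A property holds *generically* if it holds for all $(a,c)$ outside the zero set of a nonzero polynomial. Rigidity and affine independence are expressed by nonvanishing minors. Hence each holds generically as soon as it holds for one harmonic placement.

**LEMMA 2.1.** *For a proper solution $x$ of (1.1), the following are equivalent: $x$ is rigid; the Hessian of $f$ in the free variables is positive definite at $x$; $x$ is the only solution.*

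*Proof.* For $h$ vanishing on $T$,

$$h^\top\nabla^2f(x)h=\sum_{uv\in E}w_{uv}\frac{\|(x_u-x_v)\wedge(h_u-h_v)\|^2}{\|x_u-x_v\|^3}.$$

So the first two properties are equivalent, and by convexity they imply the third. If $h\ne0$ is a motion, then for small $\tau$ the placement $x+\tau h$ has the same unit edge vectors as $x$. It is therefore another solution. ∎

**THEOREM 2.2.** *For every network, the data having a proper solution that is not rigid form a null set. Moreover, the following are equivalent:*

(i) *$G$ is $d$-admissible;*

(ii) *some harmonic placement in $\mathbb R^d$ is rigid;*

(iii) *on a nonempty open set of data the solution is unique and proper;*

(iv) *the data having a proper solution form a set of positive measure.*

*Proof.* On the open set of $(a,c)$ whose harmonic placement $x$ is proper, define the smooth map

$$\Phi(a,c)=\big(a,\,(c_{uv}\|x_u-x_v\|)_{uv\in E}\big).$$

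Suppose that $x$ has a motion $h\neq0$. Write $h_u-h_v=\lambda_{uv}(x_u-x_v)$, where $\lambda\ne0$. For small $\tau$, the conductances $c_{uv}/(1+\tau\lambda_{uv})$ have harmonic placement $x+\tau h$, and $\Phi$ is constant along this curve. Thus $(a,c)$ is a critical point of $\Phi$. Sard's theorem gives the first assertion, and with it (iv)⇒(ii).

Lemma 2.1 gives (i)⇔(ii). The implicit function theorem for $\nabla f=0$ gives (ii)⇒(iii), and (iii)⇒(iv) is clear. ∎

The next lemma is the rubber band argument of Linial, Lovász, and Wigderson [15].

**LEMMA 2.3.** *A set $U$ of at most $d+1$ vertices that is linked to $T$ is generically placed at affinely independent points.*

*Proof.* Stop each path at its first terminal, and place these terminals at affinely independent points. Give conductance $L$ to the edges of the paths and $1$ to the others. A placement that puts each path at its terminal has energy independent of $L$. So the minimum energy stays bounded as $L\to\infty$, and each vertex of $U$ tends to its terminal. ∎

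**DEFINITION 2.4.** *For $k=3,4$, a network is $k$-anchored if every free vertex has degree at least three and every subgraph containing a cycle has at least $k$ corners.*

The corners of a subgraph separate it from $T$. Conversely, a separating set $S$ contains the corners of the subgraph induced by $S$ and the vertices that it cuts off. By Menger's theorem, the second condition therefore says that every cycle contains $k$ vertices linked to $T$.

We say that a placement is in *general position* if any three or fewer vertices receive affinely independent points.

**LEMMA 2.5.**

(i) *$G$ is 3-anchored if and only if $|N(X)|\ge3$ for all nonempty $X\subseteq V$. In this case harmonic placements are generically in general position.*

(ii) *If $G$ is 4-anchored, then it has no triangle, and $|N(X)|\ge4$ for all $X\subseteq V$ with $|X|\ge2$.*

(iii) *Every $d$-admissible network is 3-anchored.*

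*Proof.* Let $G$ be $k$-anchored and $X\neq\emptyset$. The edges meeting $X$ form a subgraph whose corners lie in $N(X)$. If this subgraph is a forest, it has at least $|X|+2$ leaves, all in $N(X)$. Hence $|N(X)|\ge\min\{k,|X|+2\}$. Since a triangle has at most three corners, this proves (ii) and one direction of (i).

Suppose that $|N(X)|\ge3$ for all nonempty $X\subseteq V$. Then free vertices have degree at least three. A subgraph containing a cycle either consists of at least three corners or has a nonempty set $X$ of inner vertices. In the latter case $N(X)$ consists of corners. So $G$ is 3-anchored. Also, two vertices cannot cut off any other vertex from $T$, so any three or fewer vertices are linked to $T$. Lemma 2.3 completes (i).

If $X\ne\emptyset$ and $|N(X)|\le2$, then in every harmonic placement the edges meeting $X$ lie on one line. Translating $X$ along this line is a nonzero motion. This proves (iii). ∎

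## 3. Subnetworks with three corners.

Throughout this section $G$ is 3-anchored. A *panel* is a subgraph that contains a cycle and has exactly three corners. Every harmonic placement puts a panel in a plane. A panel without inner vertices is a triangle. In any other panel, each component of the inner vertices is adjacent to all three corners, by Lemma 2.5(i). In particular, panels are connected.

A *panel decomposition* is a partition of $E$ into *parts*, each a single edge or a panel, such that no union of two or more parts is a panel. One is obtained by starting from single edges and merging as long as possible. Once a decomposition is fixed, "its panels" are the parts that are panels. A *hinge* is a free vertex that lies in exactly two parts.

Let $K^0$ be obtained by replacing each panel $P$ of the decomposition by a new free vertex $z_P$ joined to the corners of $P$. Suppressing the hinges in $K^0$ gives the *reduced network* $K$.

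**LEMMA 3.1.** *Both parts at a hinge are panels, and two panels share at most one hinge. The reduced network is 4-anchored and has at most $|E|$ edges.*

*Proof.* A hinge has degree at least three, so one of its parts is a panel. If the other were a single edge, their union would have at most three corners and would be a panel. If two panels shared two hinges, their union would have at most two corners. Thus $K$ is simple.

A free vertex lying in only one part is inner to a panel. So all free vertices of $K$ have degree at least three. The bound on the number of edges is clear.

Suppose that a subgraph $R$ of $K^0$ contains a cycle and has at most three corners. If $R$ has exactly one edge at some $z_P$, delete it. If it has exactly two, add the third. In both cases the cycle survives, $z_P$ ceases to be a corner, and at most one new corner appears. We may therefore assume that $R$ corresponds to a union of parts, with the same corners. This union has at least two parts and contains a cycle. So it is a panel, a contradiction. Suppression does not change corners, and hence $K$ is 4-anchored. ∎

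For a harmonic placement and a subgraph $R$, define the *force*

$$y^R_s=\sum_{t:\,st\in R}c_{st}(x_s-x_t).$$

It vanishes at inner vertices. Multiplying (2.2) by $c_{uv}$ and summing over $R$, we see that every redrawing of $R$ satisfies the *moment equation*

$$\sum_{s\text{ corner of }R}y^R_s\wedge h_s=0.\tag{3.1}$$

**LEMMA 3.2.** *Every harmonic placement of $G$ induces harmonic placements of $K^0$ and $K$ that agree with it on the common vertices. For each corner $s$ of a panel $P$, the force $y_s^P$ is a positive multiple of $x_s-x_{z_P}$. If $K$ is $d$-admissible, then the induced placement of $K$ is generically rigid.*

*Proof.* Let $P$ have corners $s_1,s_2,s_3$. Its vertices are placed at $x_t=\sum_j\beta_t(j)x_{s_j}$. Here $\beta_t$ is a probability vector depending rationally on $c|_P$, and it is positive when $t$ is inner. Hence

$$y^P_{s_i}=\sum_{j\ne i}\bar c_{ij}(x_{s_i}-x_{s_j}),\qquad \bar c_{ij}=\sum_{t:\,s_it\in P}c_{s_it}\beta_t(j).\tag{3.2}$$

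The numbers $\bar c_{ij}$ are positive. They are symmetric, since $-\bar c_{ij}$ is an entry of a Schur complement of the Laplacian of $P$. By the star–triangle transformation, the same forces are produced by a star with conductances

$$\kappa_i=(\bar c_{12}\bar c_{13}+\bar c_{12}\bar c_{23}+\bar c_{13}\bar c_{23})/\bar c_{jk},\qquad\{i,j,k\}=\{1,2,3\}.$$

This gives the placement of $K^0$. Combining the two conductances at each hinge in series gives that of $K$.

The resulting map from conductances on $G$ to conductances on $K$ is rational. For the last assertion it suffices to show that its image is dense, and hence that each panel approximates every star. For a triangle this is the inverse transformation. Any other panel contains a subdivided star whose leaves are the corners. Give its branches the prescribed series conductances, and let all other conductances in $P$ tend to zero. The Schur complement converges to that of the star. Indeed, its quadratic form is the minimum of the energy over inner values in the compact interval spanned by the corner values, and this minimum is continuous for $c\ge0$. ∎

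**LEMMA 3.3.** *Let $x$ be a harmonic placement in general position whose induced placement of $K$ is rigid. Let $h$ be defined at the vertices that are not inner to a panel of the decomposition. Suppose that $h$ vanishes on $T$, satisfies (2.2) on the single-edge parts, and satisfies (3.1) on the panels. Then $h_s\in\mathbb Ry^P_s$ at each hinge $s$ of a panel $P$, and $h$ vanishes elsewhere.*

*Proof.* Consider a panel $P$, with forces $y_i$ and values $h_i$ at its corners. We have $y_1+y_2+y_3=0$. The vectors $y_1,y_2$ are independent, since $x_{z_P}$ lies inside a nondegenerate triangle. Equation (3.1) reads

$$y_1\wedge(h_1-h_3)+y_2\wedge(h_2-h_3)=0.$$

Expansion in a basis containing $y_1,y_2$ gives

$$h_1-h_3=\lambda y_1+\mu y_2,\qquad h_2-h_3=\mu y_1+\nu y_2$$

for some scalars $\lambda,\mu,\nu$. Put $h_{z_P}=h_3+\mu(y_1+y_2)$. Then $h_i-h_{z_P}\in\mathbb Ry_i$ for $i=1,2,3$.

We have obtained a motion of $K^0$. The two edges at a hinge are collinear, so it restricts to a motion of $K$, which is zero. The assertion follows. ∎

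It remains to understand how hinges slide. Place a panel $P$ harmonically, with its corners at the vertices of a nondegenerate triangle. Call the conductances $c$ on $P$ *firm* if this placement is rigid when the corners are regarded as terminals. For firm $c$, let

$$M_P(c)=\{\alpha\in\mathbb R^3:\text{ some redrawing of }P\text{ has }h_{s_i}=\alpha_iy^P_{s_i},\ i=1,2,3\}.$$

Neither notion depends on the triangle or on the ambient dimension.

For a set $J$ of corners, define a network $P^J$ as follows. Start from $P$, and attach a new terminal $s'$ to each $s\in J$ by one edge. The corners in $J$ and the inner vertices are free. The other corners are terminals.

**PROPOSITION 3.4.**

(i) *$P^J$ is 2-admissible if and only if, for some firm $c$, the space $M_P(c)$ contains no nonzero vector supported on $J$. Generic $c$ then has this property.*

(ii) *For every firm $c$ and every positive diagonal $3\times3$ matrix $D$, there is a firm $c'$ with $M_P(c')=D^{-1}M_P(c)$.*

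*Proof.* (i) In a generic harmonic placement of $P^J$ the corners of $P$ are not collinear, by Lemma 2.3. The edge $ss'$ is parallel to $y_s^P$, by (2.1). Conversely, a harmonic placement of $P$ extends to $P^J$ by $x_{s'}=x_s+y^P_s$ and $c_{ss'}=1$. The motions of $P^J$ are thus the redrawings of $P$ with $h_s\in\mathbb Ry_s^P$ on $J$ and $h_s=0$ at the other corners. Now apply Theorem 2.2.

(ii) We use the projective transformation of stresses; see [6]. Work in the plane, where (2.2) is one scalar equation for each edge. Call $\omega\in\mathbb R^{P}$ a *stress* if $\sum_t\omega_{st}(x_s-x_t)=0$ at every inner vertex $s$. Equivalently,

$$\sum_t\omega_{st}\beta_t\in\mathbb R\beta_s\quad\text{for all inner } s.\tag{3.3}$$

The stresses are exactly the combinations of the equations (2.2) that eliminate the inner unknowns. Define $y^\omega$ and $\bar\omega_{ij}$ by (3.2), with $\omega$ in place of $c$ and the same $\beta$. Then $\alpha\in M_P(c)$ if and only if $\sum_i\alpha_i\,y^\omega_{s_i}\wedge y^P_{s_i}=0$ for all stresses $\omega$. After division by twice the signed area of the triangle, this condition becomes

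$$\sum_{(i,j,k)}\alpha_i(\bar\omega_{ij}\bar c_{ik}-\bar\omega_{ik}\bar c_{ij})=0,\tag{3.4}$$

where the sum is over the cyclic permutations of $(1,2,3)$.

Let $D=\mathrm{Diag}(\phi_1,\phi_2,\phi_3)$. For each vertex $t$, put

$$\varphi_t=\sum_j\phi_j\beta_t(j),\qquad \beta'_t=D\beta_t/\varphi_t,\qquad \omega'_{st}=\varphi_s\varphi_t\omega_{st}.$$

By (3.3), $\omega\mapsto\omega'$ is a linear bijection from the stresses of $\beta$ to those of $\beta'$. The image $c'$ of $c$ is positive, and $\beta'=\beta$ at the corners. So $\beta'$ gives the harmonic placement for $c'$.

This placement is proper, because $\beta_t\mapsto\beta'_t$ is injective. The two stress spaces have equal dimension, so the two systems (2.2) have equal rank in the inner unknowns. Hence $c'$ is firm.

Finally, $\bar\omega'_{ij}=\phi_i\phi_j\bar\omega_{ij}$ for every stress, including $c$. So the coefficient of $\alpha_i$ in (3.4) is multiplied by $\phi_i\cdot\phi_1\phi_2\phi_3$. Thus $\alpha\in M_P(c')$ if and only if $D\alpha\in M_P(c)$. ∎

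## 4. Admissible networks.

Networks without free vertices are trivially admissible. Let $\hat G$ be the graph obtained from $G$ by joining all pairs of terminals.

**THEOREM 4.1.** *A network with $V\ne\emptyset$ is 2-admissible if and only if $|T|\ge3$ and $\hat G$ is 3-connected and redundantly rigid.*

*Proof.* In the plane, rotation by a right angle turns motions into infinitesimal bar flexes that vanish on $T$.

Let $x$ be a rigid harmonic placement with conductances $c$. By Lemma 2.5, $|T|\ge3$. The map

$$\omega\mapsto\Big(\sum_v\omega_{uv}(x_u-x_v)\Big)_{u\in V}$$

is onto, because its transpose is injective. Its kernel therefore varies continuously with $x$. So every placement $p$ near $x$ is harmonic for some positive $c'$. Choose such a $p$ with algebraically independent coordinates.

We now use the energy argument of [3]. A placement of $\hat G$ with the same edge lengths as $p$ agrees with $p$ on $T$ after an isometry. It has the same $c'$-energy as the unique minimizer $p$, so it equals $p$. Theorem 1.1 gives the stated conditions.

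Conversely, take $p,\omega,\Omega$ for $\hat G$ from Theorem 1.1, and let $T_0$ consist of three terminals. The kernel of $\Omega$ consists of the affine functions of $p$. Suppose that $\xi$ vanishes on $T_0$ and that $\Omega\xi$ vanishes off $T_0$. Since $\Omega\xi$ is orthogonal to the affine functions and $T_0$ is not collinear, $\Omega\xi=0$. Then $\xi$ is affine, and so $\xi=0$. Thus the principal submatrix of $\Omega$ off $T_0$ is nonsingular.

The rational map giving the harmonic placements of $\hat G$ with terminal set $T_0$ is therefore defined at $(p|_{T_0},\omega)$, where its value is $p$. As $p$ is infinitesimally rigid for $\hat G$, it is rigid for $G$. Hence the value of the map at generic positive conductances is also rigid for $G$. This value is harmonic for $G$, because the added edges do not meet $V$. ∎

For $d\ge3$ we argue by deleting an edge. The next two lemmas choose that edge.

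**LEMMA 4.2.** *Let $G$ be 4-anchored, and let $u$ be a free vertex of degree at least four. There is an edge $e=uv$ such that $|N_{G-e}(X)|\ge4$ for every $X\subseteq V\setminus\{v\}$ containing $u$ and a neighbor of $u$.*

*Proof.* Suppose that each edge $uv_i$ has a violating set $X_i$. By Lemma 2.5(ii), $|N(X_i)|=4$, and $u$ is the only neighbor of $v_i$ in $X_i$.

Let $Y=X_i\cap X_j$, where $i\neq j$. Submodularity gives $|N(Y)|\le4$, and we have $v_i,v_j\in N(Y)$. If $Y\ne\{u\}$, then

$$N(Y\setminus\{u\})\subseteq\{u\}\cup\big(N(Y)\setminus\{v_i,v_j\}\big).$$

So $Y\setminus\{u\}$ is a single vertex $z$, with $N(z)=\{u,p,q\}$ and $N(Y)=\{v_i,v_j,p,q\}$. A neighbor of $u$ other than $v_i,v_j,z$ must be $p$ or $q$, and it gives a triangle. Hence $Y=\{u\}$, and $u$ has degree four.

The four sets $W_i=X_i\setminus\{u\}$ are thus disjoint, and each contains exactly one neighbor of $u$. So $N(X_i)$ consists of three neighbors of $u$ and one further vertex $s_i$. Since $v_i\notin N(W_i)$, the set $N(W_i)$ is contained in $\{u,s_i,p,q\}$ for two neighbors $p,q$ of $u$. Both $p$ and $q$ belong to $N(W_i)$. Otherwise $W_i$ would be a single neighbor of $u$ adjacent to one of them, which gives a triangle. There are therefore eight pairs $(p,i)$ with $p\in N(u)\cap N(W_i)$.

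Take such a pair, with $p\in W_j$. A neighbor of $p$ in $W_i$ lies in $N(X_j)$ and is not adjacent to $u$. So it is $s_j$. Thus $p$ determines $i$, and there are at most four pairs, a contradiction. ∎

The following lemma is a rooted version of the existence of removable edges in cyclically 4-edge-connected cubic graphs; compare [1].

**LEMMA 4.3.** *Let $G$ be 4-anchored, with all free vertices of degree three and all terminals of degree at most one. Suppose that some edge joins two free vertices. Then there is such an edge $e=uv$ for which deleting $e$ and suppressing $u$ and $v$ gives a 4-anchored network.*

*Proof.* For $X\subseteq V$, let $\delta(X)$ be the number of edges leaving $X$. Then $\delta(X)\equiv|X|\pmod 2$, and $\delta(X)\ge4$ when $|X|\ge2$. Call $X$ *large* if $\delta(X)=4$ and $|X|\ge3$. We use two facts.

(a) Every vertex of a large set has at least two neighbors in it. Otherwise its removal would leave a set with $\delta\le3$.

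(b) If $\delta(X)=\delta(Y)=4$ and $|X\cap Y|\ge2$, then $\delta(X\cap Y)=\delta(X\cup Y)=4$, by submodularity.

We first find an edge $e$ between free vertices that leaves no large set. If there is no large set, any such edge will do. Otherwise let $X$ be a minimal large set. We may assume that some edge inside $X$ leaves a large set $Y$. By (a), its end in $Y$ has a neighbor in $X\cap Y$. By (b) and minimality, $X\cap Y$ consists of the two ends of an edge $e=uv$.

Suppose that $e$ leaves a large set $W$, say with $u\in W$. By (a), the other neighbors of $u$ are some $p\in X\setminus Y$ and $q\in Y\setminus X$, and both lie in $W$. By (b), $\delta(W\cap X)=4$. Since $u$ has only one neighbor in $W\cap X$, (a) gives $W\cap X=\{u,p\}$. Likewise $W\cap Y=\{u,q\}$. Applying (b) to $W$ and $X\cup Y$ gives $\delta(\{u,p,q\})=4$, which contradicts parity.

Now suppose that a subgraph $R$ of $G-e$ contains a cycle and has at most three corners in $G-e$. Let $U$ be the set of vertices meeting at least two edges of $R$. Then $U\subseteq V$ and $|U|\ge3$. To an edge of $G-e$ leaving $U$, assign its outer end if the edge is in $R$, and its end in $U$ otherwise. This is an injection into the corners of $R$. So at most three edges of $G-e$ leave $U$. Hence $U$ is large and $e$ leaves it, a contradiction.

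Finally, $|N(\{u,v\})|=4$ and $G$ has no triangle, so the suppressions give a simple graph. ∎

**THEOREM 4.4.** *Every 4-anchored network is $d$-admissible for every $d\ge3$.*

*Proof.* It suffices to take $d=3$. We use induction on $|E|$.

*Case 1. All free vertices have degree three and all terminals have degree at most one.*

If no edge joins two free vertices, every placement in general position is rigid. Otherwise take $e=uv$ from Lemma 4.3, and let $H$ be the resulting network. Let $p_1,p_2$ be the other neighbors of $u$, and $q_1,q_2$ those of $v$.

These four vertices are linked to $T$ in $G-u-v$, and hence in $H$. Otherwise at most three vertices would cut off a set containing $u$ and $v$ from $T$ in $G$. By induction and Lemma 2.3, $H$ has a rigid harmonic placement in which the four vertices are affinely independent. Put $u$ and $v$ at the midpoints of $p_1p_2$ and $q_1q_2$. This is a harmonic placement of $G-e$, with each half-edge given twice the original conductance.

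Regard it as a placement of $G$. A motion restricts to a motion of $H$, so it vanishes off $\{u,v\}$. Then $h_u$ is parallel to $x_{p_1}-x_{p_2}$, $h_v$ is parallel to $x_{q_1}-x_{q_2}$, and $h_u-h_v$ is parallel to $x_u-x_v$. These three directions are independent, so $h=0$. The placement is therefore rigid for $G$. It is the limit of harmonic placements of $G$ as $c_e\downarrow0$, and these are rigid for small $c_e$.

*Case 2. Some vertex $u$ is a terminal of degree at least two or a free vertex of degree at least four.*

If $u$ is a terminal, let $e=uv$ be any edge at $u$. Otherwise choose $e=uv$ by Lemma 4.2. Let $H$ be $G-e$, with $v$ suppressed if it has become a free vertex of degree two. Since $G$ has no triangle, $H$ is simple. We regard subgraphs of $H$ as subgraphs of $G-e$.

*Step 1: the panels of $H$.* Let $R\subseteq G-e$ contain a cycle and have at most three corners in $G-e$. It cannot contain both $u$ and $v$, for then $R+e$ would have at most three corners in $G$. But $R$ has at least four corners in $G$. So it contains exactly one of $u,v$, this vertex is inner, and $R$ has exactly three corners.

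Thus $H$ is 3-anchored. Fix a panel decomposition of $H$. At most one part $P$ has $v$ as an inner vertex. It is a panel or the path of length two through $v$, and it does not contain $u$. Let $X$ be its set of inner vertices, with $X=\emptyset$ if there is no such part. Apart from $P$, the decomposition has at most one panel $Q$, and $u$ is inner to $Q$.

Suppose that $Q$ exists. By the choice of $e$, no neighbor of $u$ is inner to $Q$. So $u$ is adjacent to all three corners, and these are pairwise nonadjacent in $G$. The remaining inner vertices form a set with at most three neighbors in $G$, so there is at most one of them. Since $Q$ contains a cycle, there is exactly one, say $r$. Hence $Q$ is the complete bipartite graph between $\{u,r\}$ and its corners.

*Step 2: generically, $G$ has no nonzero motion supported on $X$.* We may assume that $P$ exists. Regard $P+e$ as a network with free vertices $X$. It is 4-anchored, and it has fewer edges than $G$ because it omits an edge at $u$. By induction it is admissible.

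Its terminals are $u$ and the corners of $P$. They are affinely independent in a generic harmonic placement of $G$. If there are three, this follows from Lemma 2.5(i). If there are four, their convex hull contains a cycle, which spans $\mathbb R^3$ by Lemma 2.3. For affinely independent terminals, rigidity of $P+e$ depends only on its conductances, and it holds for generic ones. This proves the claim.

*Step 3: passage to the limit.* By Lemma 3.1 and induction, the reduced network of $H$ is admissible. By Lemmas 2.5 and 3.2, $H$ has a harmonic placement $x$ satisfying the hypotheses of Lemma 3.3. If $v$ was suppressed, restore it at the midpoint of its edge. Then $x$ is harmonic for $G-e$, say for $(a,c)$. Put $c_e=0$.

Suppose that $G$ is not admissible. Take generic $(a^k,c^k)\to(a,c)$ with $c^k>0$. The harmonic placements $x^k$ of $G$ converge to $x$, and each has a motion $h^k\ne0$. By Step 2 we may normalize so that

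$$\max_{s\notin X}\|h^k_s\|=1.$$

Along a subsequence, $h^k$ converges off $X$ to some $h\ne0$. We need no bound on $h^k$ in $X$.

The limit satisfies (2.2) on every edge of $G-e$ outside $P$. In particular, it satisfies (3.1) on $Q$. If $P$ exists, the moment equation for $P+e$ is

$$\sum_{s\text{ corner of }P}(y^P_s)^k\wedge h^k_s+c^k_e\,(x^k_u-x^k_v)\wedge h^k_u=0.$$

It involves $h^k$ only off $X$, and its last term tends to zero. So $h$ satisfies (3.1) on $P$. When $P$ is a path, this is (2.2) for the corresponding edge of $H$.

We can now apply Lemma 3.3 to $H$. If $Q$ does not exist, there is no hinge, and $h=0$. If $Q$ exists, then $h$ vanishes except possibly at $u$, at $r$, and at one hinge, which is a corner of $Q$. Both $u$ and $r$ are adjacent to the other two corners, so $h_u=h_r=0$ by general position. The hinge is adjacent to $u$ and $r$, so $h$ vanishes there too. This contradicts $h\ne0$. ∎

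**THEOREM 4.5.** *Let $d\ge3$. A network that is not 3-anchored is not $d$-admissible. If $G$ is 3-anchored, fix any panel decomposition. Then $G$ is $d$-admissible if and only if each hinge can be assigned to one of its two panels so that $P^{J_P}$ is 2-admissible for every panel $P$ of the decomposition. Here $J_P$ is the set of hinges assigned to $P$.*

*Proof.* The first assertion is Lemma 2.5(iii). Let $G$ be 3-anchored, and order the two panels at each hinge. For a real vector $\alpha$ indexed by the hinges, define $\alpha^P\in\mathbb R^3$ as follows. Its entry at a hinge $s$ is $\alpha_s$ if $P$ is the first panel at $s$, and $-\alpha_s$ if $P$ is the second. Its entry at any other corner is $0$. Call $c$ *good* if it is firm on each panel and the system

$$\alpha^P\in M_P(c)\quad\text{for all panels }P\tag{4.1}$$

has only the zero solution.

By Lemma 3.1 and Theorem 4.4, the reduced network is $d$-admissible. So a generic harmonic placement of $G$ satisfies the hypotheses of Lemma 3.3. At a hinge the forces of the two panels are opposite. The motions of $G$ are therefore exactly the families that vanish off the panels and restrict on each panel $P$ to a redrawing with corner values $\alpha^P_sy_s^P$, for a common $\alpha$. Hence a generic harmonic placement is rigid if and only if $c$ is good.

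Goodness is an open condition. It says that the panels are placed properly and that a homogeneous linear system in $\alpha$ and the inner displacements, with coefficients continuous in $c$, has only the zero solution. So $G$ is $d$-admissible if and only if some $c$ is good.

Suppose that $c$ is good, and write $M_P(c)=\ker\Gamma_P$. The matrix of (4.1) has one block of rows for each panel and one column for each hinge, and it has full column rank. Choose a nonsingular square submatrix containing all columns, and expand its determinant by Laplace's rule along the row blocks. A nonzero term partitions the hinges into sets $J_P$ whose columns are independent within the block of $P$. Thus $J_P$ consists of corners of $P$, and $M_P(c)$ contains no nonzero vector supported on $J_P$. By Proposition 3.4(i), $P^{J_P}$ is 2-admissible.

Conversely, given an assignment, choose firm conductances $c$ on each panel by Proposition 3.4(i). Let $D_P(\varepsilon)$ be diagonal, with entry $1$ on $J_P$ and $\varepsilon$ elsewhere. Consider the system

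$$D_P(\varepsilon)\alpha^P\in M_P(c)\quad\text{for all panels }P.$$

At $\varepsilon=0$ it forces $\alpha$ to vanish on every $J_P$, so it has only the zero solution. The same holds for small $\varepsilon>0$. By Proposition 3.4(ii), it is then the system (4.1) for other firm conductances, and these are good. ∎

**COROLLARY 4.6.** *The class of $d$-admissible networks is the same for all $d\ge3$. For every $d\ge2$, membership can be decided in polynomial time.*

*Proof.* The criterion of Theorem 4.5 does not involve $d$. The conditions of Theorem 4.1 can be tested in polynomial time [11], and so can the condition of Lemma 2.5(i).

To construct a panel decomposition, consider each triple $S$ of vertices that are not inner to a current panel. Form the union of the parts all of whose vertices lie in $S$ or are cut off from $T$ by $S$. Deleting $S$ leaves a part connected unless $S$ is its corner set. So the corners of this union lie in $S$. Hence, if any merge is possible, one of these unions provides a merge. There are fewer than $|E|$ merges.

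For each panel, test the at most eight networks $P^J$. If $P^\emptyset$ fails, reject. Otherwise, by Proposition 3.4(i), the sets $J$ that pass are the independent sets of columns of $\Gamma_P$ for generic $c$. Finding the assignment is therefore a matroid partition problem, which is solvable in polynomial time [8]. ∎

## 5. Applications.

We now turn to solutions at which norms vanish, to the Newton system of [19], and to networks of Steiner type.

**Coincidences in the EMFL problem.** The *pattern* of a placement is its set of edges of length zero. Call $Z\subseteq E$ *consistent* if no component of $(V\cup T,Z)$ contains two terminals or both ends of an edge outside $Z$. Let $G/Z$ be obtained by contracting these components and merging parallel edges. A component containing a terminal becomes a terminal.

**THEOREM 5.1.** *For almost all data, (1.1) has a unique solution. The data having a solution with pattern $Z$ form a set of positive measure if and only if $Z$ is consistent and $G/Z$ is $d$-admissible. In that case this set has nonempty interior.*

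*Proof.* For almost all data the terminals are distinct, and then every pattern is consistent. A solution with pattern $Z$ gives a proper solution on $G/Z$, where the weights of merged edges are added. The map from data on $G$ to data on $G/Z$ is linear and onto, so preimages of null sets are null. Theorem 2.2 now gives necessity.

If there are two solutions, take a point of the segment between them whose pattern $Z$ consists only of the edges vanishing on the whole segment. It gives a proper solution on $G/Z$ that is not unique. By Lemma 2.1 and Theorem 2.2, this happens only on a null set.

For sufficiency, take data whose image lies in the open set of Theorem 2.2(iii) for $G/Z$, and such that

$$w_e>\sum_{g\notin Z}w_g\quad\text{for all }e\in Z.\tag{5.1}$$

Such data form a nonempty open set. Given any placement, let $L$ be the total length of the edges in $Z$. Move each component of $Z$ to one of its vertices, chosen to be the terminal if there is one. Each edge outside $Z$ grows by at most $L$. By (5.1), $f$ decreases if $L>0$. So every solution has $L=0$ and comes from the unique proper solution on $G/Z$. ∎

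**The smoothing Newton method.** Assume that $V\ne\emptyset$ and that no edge joins two terminals. For the edge $i=uv$, write $r_i=w_{uv}(x_u-x_v)=b_i-A_i^\top x$, where $x$ now lists the free vertices. Qi and Zhou [19] solve the system

$$F(x,y)=\Big(\sum_iA_iy_i,\ \big(y_i-\Pi_B(y_i+r_i)\big)_{i\in E}\Big)=0,$$

where $\Pi_B$ is the projection onto the unit ball. A zero of $F$ is *strictly complementary* if $\|y_i\|<1$ whenever $r_i=0$. At such a zero $F$ is differentiable, and the nonsingularity hypothesis of their quadratic convergence result [19, Theorem 4.8] says that $F'$ is nonsingular.

**THEOREM 5.2.** *Under these assumptions, the data for which $F$ has a strictly complementary zero with pattern $Z$ and nonsingular $F'$ form a set of positive measure if and only if $Z$ is a consistent forest and $G/Z$ is $d$-admissible.*

*Proof.* We may assume that $Z$ is consistent. Differentiating $\Pi_B$ shows that $(h,\eta)\in\ker F'$ if and only if

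$$\sum_iA_i\eta_i=0,\qquad A_i^\top h=0\ \ (i\in Z),\qquad \|r_i\|\eta_i=-(I-y_iy_i^\top)A_i^\top h\ \ (i\notin Z).$$

Multiplying the first equation by $h^\top$ gives $(I-y_iy_i^\top)A_i^\top h=0$, and hence $\eta_i=0$, for $i\notin Z$. So the kernel is the product of the space of motions of $G/Z$ and the space of solutions of $\sum_{i\in Z}A_i\eta_i=0$. The latter is zero exactly when $Z$ has no cycle; compare [7]. Together with Theorem 5.1, this proves necessity.

For sufficiency, use the open set constructed in Theorem 5.1. It remains only to check strict complementarity. Deleting $i\in Z$ from its tree leaves a component without a terminal. Summing the equations $\sum_jA_jy_j=0$ over this component expresses $w_iy_i$ as a signed sum of vectors $w_gy_g$ with $g\notin Z$. Thus $\|y_i\|<1$ by (5.1). ∎

*Remark.* Proposition 4.9 of [19] states that the Jacobian is nonsingular whenever no norm vanishes. For (1.1), the computation above shows that rigidity is also needed. One free vertex between two terminals of equal weight is a counterexample. By Theorem 2.2, the statement is true for almost all data on every network. On a network that is not admissible, its conclusion fails at every proper solution.

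**Networks of Steiner type.** These have the degrees of a full Steiner topology but may contain cycles.

**THEOREM 5.3.** *Suppose that all free vertices have degree three and all terminals have degree one. Then $G$ is 2-admissible if and only if it is a forest. For $d\ge3$, it is $d$-admissible if and only if every cycle is joined to $T$ by four disjoint paths.*

*Proof.* Suppose that a proper harmonic placement puts a cycle of length $k$ in a plane. By (2.1), all edges meeting the cycle lie in this plane, and there are at most $2k$ of them. For displacements within the plane and supported on the cycle, (2.2) gives at most $2k$ equations in $2k$ unknowns. Their sum with weights $c_{uv}$ vanishes, by (2.1). So there is a nonzero motion.

This proves necessity for $d=2$. It also proves necessity for $d\ge3$, because a subgraph with at most three corners is placed in a plane. Sufficiency for $d\ge3$ is Theorem 4.4.

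Finally, a forest with these degrees is 3-anchored, so it has a planar harmonic placement in general position. The support of a nonzero motion would contain a vertex with two neighbors outside the support, which is impossible. ∎

## 6. Examples.

The following networks all satisfy $n\le m(d-1)$ for every $d\ge2$, where $n=d|V|$ and $m=|E|$.

*Example 1(a).* Take a cycle of $k\ge3$ free vertices, each joined to its own terminal. By Theorem 5.3, this network is $d$-admissible exactly when $d\ge3$ and $k\ge4$. In the plane, some edge therefore has length zero at the optimum for almost all data.

*Example 1(b).* Let $k=4$ and $d=3$. Place the terminals, in cyclic order, at

$$(2,0,3),\quad(0,2,-3),\quad(-2,0,3),\quad(0,-2,-3).$$

Give weight $\sqrt6$ to the edges of the cycle and $2\sqrt5$ to the terminal edges. The points

$$(1,0,1),\quad(0,1,-1),\quad(-1,0,1),\quad(0,-1,-1)$$

satisfy (2.1) with the corresponding conductances $1$ and $2$. Consecutive terminal edges lie on skew lines, so there is no nonzero motion. These points are the unique solution.

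*Example 2.* Take two triangles of free vertices sharing one vertex $s$, and join each of the other four vertices to its own terminal. Each triangle with its two terminal edges is a panel $P$, and $s$ is a hinge. The network $P^\emptyset$ is 2-admissible, since joining its terminals gives a wheel. However, $P^{\{s\}}$ is Example 1(a) with $k=3$. So the hinge cannot be assigned, and the network is admissible in no dimension. Geometrically, one triangle can grow while the other shrinks. Thus it is not enough to test each panel with its corners fixed.

## 7. Conclusions.

We have determined the networks on which the EMFL problem can have a unique solution with no vanishing norm. In the plane the condition is global rigidity. In higher dimensions, once the network is 3-anchored, all obstructions come from planar panels and the hinges between them, and dimensions beyond three admit no further networks. The same criteria describe every pattern of vanishing norms that occurs for a set of data of positive measure.

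Our results let the weights range over all positive values. They do not decide which networks have a unique proper solution for prescribed weights, such as equal ones. They also give no estimate of the size of the open set of data, or of the smallest eigenvalue of the Hessian on it.
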